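# Global adaptive tracking for FOS with unknown saturation and dead zone under sharp growth bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies tracking for incommensurate fractional order systems (FOS) in strict-feedback form with an unknown dead zone and unknown saturation limits. The plant and the reference are smooth, and the pseudo state is measured exactly. The orders $\alpha_i$, the control direction and the parametric structure of the first $n-1$ equations are known.

Let $w_i=\alpha_i+\dots+\alpha_n$ and $w_{n+1}=0$. Suppose that the $i$-th nonlinearity grows no faster than $\sum_{j\le i}|x_j|^{w_{i+1}/w_j}$, with growth modulus $\mu$, and that the actuator margin exceeds $K\mu$, where $K$ depends only on the orders. Then one switching adaptive controller achieves tracking at a polynomial rate from every initial state. It needs no bound on the parameters, the disturbance or the actuator. No growth exponent can be raised, and for $n\ge2$ a margin of order $\mu$ is necessary in the worst case. For a disturbed chain of fractional integrators, every positive margin suffices. Without growth bounds, local and semi-global results are proved under margin conditions, and an earlier global claim is shown to be false.

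## 1. Introduction

An actuator with a dead zone ignores small commands, and a saturated actuator ignores the size of large ones. The first effect can be overcome by gain. The second limits what any controller can do, so a global tracking theorem has to relate the actuator range to the plant. For FOS this is difficult because the Caputo derivative has no simple chain rule and remembers every transient.

For saturated linear FOS, Lim, Oh and Ahn estimate regions of attraction [2], and Xu and Lin obtain semi-global stabilization [3]. Li, Wen and Zou give a smooth adaptive tracking design for commensurate nonlinear FOS without saturation [4]. Zouari et al. design neural controllers under input nonlinearities and pseudo-state constraints [5]. Ghandor, Aberqi and Karite study convergence to a residual set, assuming that the saturation mismatch is bounded [6]. For integer orders, Teel solves restricted tracking for integrator chains with bounded control [7], and Berger handles saturation by widening a performance funnel [8].

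The closest work is that of Sheng, Wei, Cheng and Wang [1]. Their Theorems 1 and 2 assert global boundedness and $y-r\to0$ for incommensurate strict-feedback FOS with saturation and dead zone, with no condition on growth or actuator range. Their argument concerns $y-r-\lambda_1$, where the auxiliary signal $\lambda_1$ is not shown to vanish. The assertions are false as stated: Section 4 shows that the plant simulated in [1] has an initial state from which it escapes in finite time under every input. Three questions therefore remain.

- How fast may the nonlinearities grow if tracking is to be global?
- How much actuator range is needed?
- Must the controller know the parameters or the actuator limits?

This paper determines the growth exponents exactly and the worst-case margin up to a constant factor. It also shows that the same sufficient condition applies when the parameters and limits are unknown. First, a comparison argument on nested time windows confines the errors to a shrinking box, without differentiating any virtual control. Second, this gives a memoryless feedback when the unmatched parameters are known. Third, an identifier and a switching rule remove that knowledge. To the author's knowledge, no such global result for saturated incommensurate nonlinear FOS has been proved before.

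Several ingredients are borrowed. Homogeneous weights and sums of signed powers come from the integer order sliding mode designs of Levant [9] and of Ding, Levant and Li [10]. Unmatched terms of homogeneous size appear for integer order two in [11]. The identifier follows the batch least-squares method of Karafyllis, Kontorinaki and Krstic [12], and the dense search follows Mårtensson [13].

Section 2 states the problem and two lemmas. Section 3 gives the controllers and the converse results. Section 4 contains two examples, and Section 5 concludes.

## 2. Preliminaries

Consider the plant of [1],

$$
\begin{cases}
\mathscr D^{\alpha_i}x_i=d_ix_{i+1}+f_i(x,\theta),& i=1,\dots,n-1,\\
\mathscr D^{\alpha_n}x_n=b\,u(v)+f_n(x,\theta)+d(t),\\
y=x_1,
\end{cases}\tag{1}
$$

where $0<\alpha_i<1$, $d_i\ne0$, $b\neq0$, and $f_i=\psi_i+\varphi_i^{\rm T}\theta$ depends on $x$ only through $x_1,\dots,x_i$. The parameter $\theta\in\mathbb R^q$ is constant, and $d$ is measurable with $|d|\le D$. The actuator is a Lipschitz map $u:\mathbb R\to[U_{low},U_{up}]$ such that, for some $V>0$,

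$$
u(v)=U_{up}\ \ (v\ge V),\qquad u(v)=U_{low}\ \ (v\le -V).\tag{2}
$$

This includes the saturated dead zone of [1], as well as unequal slopes and nonmonotone characteristics. The objective is $y-r\to0$ with bounded $x$ and $v$.

Let $\mathcal B^k$ be the space of bounded functions on $[0,\infty)$ that have $k$ bounded continuous derivatives and are constant on $[0,1]$, with the usual $C^k$ norm.

**Assumption 1.** The pseudo state $x$ is measured. The orders, the $d_i$, the sign of $b$, and $\psi_i,\varphi_i$ for $i<n$ are known.

**Assumption 2.** All $\psi_i,\varphi_i$ are of class $C^n$, and the known reference $r$ belongs to $\mathcal B^{n+1}$.

Constancy on $[0,1]$ can be arranged by changing $r$ on a bounded interval, which does not alter the objective.

Write $\mathscr I^\alpha h(t)=\Gamma(\alpha)^{-1}\int_0^t(t-s)^{\alpha-1}h(s)\,ds$. The equation $\mathscr D^\alpha z=h$ means $z=z(0)+\mathscr I^\alpha h$, with $h$ measurable and locally bounded. For locally Lipschitz $z$, this is the Caputo derivative $\mathscr I^{1-\alpha}z'$. If $h$ is bounded, then $z$ is uniformly continuous.

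The closed loops below are Volterra equations with right-hand sides that are locally bounded, measurable in time and locally Lipschitz in the state. They have unique maximal solutions, and a solution with finite maximal time is unbounded [15, Ch. 12]. Under a linear growth bound, solutions are global by the singular Gronwall inequality [16, Lemma 7.1.1].

Put $\lfloor s\rceil^p=|s|^p\operatorname{sgn}s$, $w_{n+1}=0$, and

$$
w_i=\sum_{j=i}^n\alpha_j,\qquad p_i=\frac{w_1}{w_i}\ge1,\qquad \pi_{ij}=\frac{w_{i+1}}{w_j}<1\ \ (j\le i),\qquad \gamma=\min_{i<n}\frac{\alpha_i}{w_{i+1}},
$$

with $\gamma=1$ if $n=1$. Thus $\gamma w_{i+1}\le\alpha_i$ for all $i$. The bound $1/\Gamma\le1.14$ on $[1,2]$ is used without comment.

**Lemma 1.** *Let $0<\alpha<1$ and $\mathscr D^\alpha z=h$ on $[0,t_1]$. If $z(0)\le0$ and $h\le0$ almost everywhere on $\{z>0\}$, then $z\le0$.*

*Proof.* Suppose that $\max z>0$. Extend $z$ by $z(0)$ and $h$ by zero to negative times, and convolve both with a smooth probability density supported in $[0,\epsilon]$. The resulting smooth functions satisfy $\mathscr D^\alpha z_\epsilon=h_\epsilon$ and $z_\epsilon(0)=z(0)$.

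Let $t$ maximize $z_\epsilon$ on $[0,t_1]$. For small $\epsilon$, uniform continuity gives $z_\epsilon(t)>\frac12\max z$ and $z>0$ on $[t-\epsilon,t]$. Hence $h_\epsilon(t)\le0$. But integration by parts gives

$$
\Gamma(1-\alpha)h_\epsilon(t)=\frac{z_\epsilon(t)-z(0)}{t^\alpha}+\alpha\int_0^t\frac{z_\epsilon(t)-z_\epsilon(s)}{(t-s)^{1+\alpha}}\,ds>0,
$$

a contradiction. ∎

**Remark 1.** Lemma 1 is the Caputo extremum principle [14] in a form that allows measurable disturbances.

**Lemma 2.** *Let $\rho(t)=R(1+t/T)^{-\gamma}$ with $R>0$. There is $\Lambda\ge4$, depending only on the orders, such that the following hold whenever $T\ge\Lambda R$ and $0\le s\le t\le s+\rho(t)$.*

*(a) $|\mathscr D^{\alpha_i}\rho^{w_i}|\le\rho^{w_{i+1}}$.*

*(b) $\rho(s)\le2\rho(t)$ and $(\rho(s)/\rho(t))^{w_i}\le1+(2p_i16^i)^{-1}$.*

*(c) If $|\mathscr D^{\alpha_i}z|\le H\rho^{w_{i+1}}$ on $[0,t]$, then $|z(t)-z(s)|\le21H\rho(t)^{w_{i+1}}(t-s)^{\alpha_i}$.*

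*Proof.* Write $\alpha=\alpha_i$.

(a) The function $A(t)=(1+t)^{-\gamma w_i}$ satisfies $|A'|\le\gamma w_i/(1+t)$ and $\int_0^\infty|A'|=1$. The first property bounds $\mathscr D^\alpha A$ on $[0,1]$. For $t\ge1$, split the Caputo integral at $t/2$, using the second property on $[0,t/2]$ and the first on $[t/2,t]$. This gives $|\mathscr D^\alpha A|\le C(1+t)^{-\alpha}$. By scaling,

$$
|\mathscr D^\alpha\rho^{w_i}|\le CR^{w_i}T^{-\alpha}(1+t/T)^{-\alpha}\le C\Lambda^{-\alpha}\rho^{w_{i+1}}.
$$

So (a) holds for large $\Lambda$.

(b) This follows for large $\Lambda$ from $\rho(s)/\rho(t)\le(1+1/\Lambda)^\gamma$.

(c) Put $L=T+t$ and $h=\mathscr D^\alpha z$. Then $z(t)-z(s)=\int_0^tk(\sigma)h(\sigma)\,d\sigma$, where

$$
k(\sigma)=\frac{(t-\sigma)^{\alpha-1}-\mathbf 1_{\sigma<s}(s-\sigma)^{\alpha-1}}{\Gamma(\alpha)},\qquad |h(\sigma)|\le H\rho(t)^{w_{i+1}}\Big(\frac{L}{T+\sigma}\Big)^{\alpha}.
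$$

It remains to bound $\int_0^t|k|\,(L/(T+\sigma))^\alpha d\sigma$. Since $\int_0^t|k|\le2(t-s)^\alpha/\Gamma(1+\alpha)$, the part where $T+\sigma\ge L/2$ contributes at most $5(t-s)^\alpha$.

On the remaining part $s-\sigma\ge L/4$, because $t-s\le R\le L/4$. There $|k|\le(1-\alpha)(t-s)(L/4)^{\alpha-2}$. Also $\int_0^t(L/(T+\sigma))^\alpha d\sigma\le L/(1-\alpha)$. This part therefore contributes at most $16(t-s)L^{\alpha-1}\le16(t-s)^\alpha$. ∎

## 3. Main Results

After a model transformation and a gain recursion, the cases of known and unknown parameters are treated in turn. The last subsection shows that the hypotheses are sharp.

### 3.1. Model transformation

As in [1], multiplying $x_i$ by $d_1\cdots d_{i-1}$ makes every $d_i$ equal to one. If the new $b$ is negative, replace $(b,u(\cdot),v)$ by $(-b,-u(-\,\cdot),-v)$. From now on $d_i=1$ and $b>0$, and all quantities refer to this normalized plant.

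For $\vartheta\in\mathbb R^q$, define the reference state $x^\vartheta=(x_1^\vartheta,\dots,x_n^\vartheta)$ and the required input $u^*$ by

$$
x_1^\vartheta=r,\qquad x_{i+1}^\vartheta=\mathscr D^{\alpha_i}x_i^\vartheta-f_i(x^\vartheta,\vartheta)\ \ (i\le n),\qquad u^*=x_{n+1}^\theta.\tag{3}
$$

The vector $x^\vartheta$ involves neither $f_n$ nor any measured signal.

Splitting the Caputo integral at $t-1$ and integrating the older part by parts gives $\|\mathscr D^\alpha g\|_\infty\le C(\|g\|_\infty+\|g'\|_\infty)$. On functions that are constant near zero, $\mathscr D^\alpha$ commutes with differentiation. Hence $\mathscr D^\alpha:\mathcal B^k\to\mathcal B^{k-1}$ is bounded. By induction and the ordinary chain rule, $\vartheta\mapsto x_i^\vartheta$ is continuous into $\mathcal B^{n+2-i}$. In particular, $u^*$ is bounded and Lipschitz.

The error $z=x-x^\theta$ satisfies

$$
\mathscr D^{\alpha_i}z_i=z_{i+1}+g_i\ \ (i<n),\qquad \mathscr D^{\alpha_n}z_n=bu(v)-u^*+d+g_n,\tag{4}
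$$

with $g_i=f_i(x^\theta+z,\theta)-f_i(x^\theta,\theta)$. Define the *actuator margin* by

$$
\delta(t)=\min\{bU_{up}-u^*(t),\ u^*(t)-bU_{low}\}-D,\qquad \delta_\infty=\liminf_{t\to\infty}\delta(t).
$$

For $\lambda>0$, let

$$
m_i^\lambda(z)=\max_{j\le i}\lambda^{1-\pi_{ij}}|z_j|^{\pi_{ij}}\ \ (i<n),\qquad m_n^\lambda(z)=\lambda.
$$

These functions are subadditive in $z$, and continuous and nondecreasing in $\lambda$. The *growth modulus* $\mu$ is the infimum of the $\lambda>0$ for which $|g_i|\le m_i^\lambda(z)$ for all $i,t,z$. It is finite exactly when, for some $C$,

$$
|f_i(x,\theta)|\le C\Big(1+\sum_{j\le i}|x_j|^{w_{i+1}/w_j}\Big),\qquad i=1,\dots,n.\tag{5}
$$

For $i=n$, this says that $f_n$ is bounded. Necessity of (5) is immediate. Conversely, (5) and local Lipschitz continuity give $|g_i|\le C'm_i^1(z)$, and $m_i^\lambda\ge\lambda^{1-\pi_{ii}}m_i^1$ for $\lambda\ge1$.

### 3.2. Gain recursion

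Given $a_1>0$ and $G_1,\dots,G_{n-1}\ge0$, put $\tau_0=1$ and $\tau_n=0$. Choose successively

$$
\begin{aligned}
H_i&=2^{i+2}a_i\tau_{i-1}^{-\alpha_i}&&(i\le n),\\
a_{i+1}&\ge2\cdot4^i(G_i+H_i)&&(i<n),\\
\tau_i&=\min\Big\{\frac{\tau_{i-1}}4,\ \Big(\frac{a_i}{168\cdot16^ip_ia_{i+1}}\Big)^{1/\alpha_i}\Big\}&&(i<n).
\end{aligned}\tag{6}
$$

Each $G_i$ may be chosen after $a_1,\dots,a_i$. With $\rho$ as in Lemma 2, define

$$
\xi_i=\frac{z_i}{a_i\rho^{w_i}},\qquad \zeta_i=\lfloor\xi_i\rceil^{p_i},\qquad S_i=\zeta_1+\dots+\zeta_i.
$$

Say that $z$ is *in the box* at time $t$ if $|\zeta_i(t)|\le2^i$ for all $i$. This implies $|z_i(t)|\le2^ia_i\rho(t)^{w_i}$.

**Lemma 3.** *Let $T\ge\Lambda R$, and let $\mathscr D^{\alpha_i}z_i=h_i$ on $[0,t_f)$ with $|\xi_i(0)|\le\frac12$. Suppose that, at almost every time at which $z$ is in the box,*

*(i) $|h_i-z_{i+1}|\le G_i\rho^{w_{i+1}}$ for $i<n$;*

*(ii) $h_n\operatorname{sgn}S_n\le-H_n$ whenever $|S_n|\ge4^{-n}$.*

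*Then $z$ is in the box throughout $[0,t_f)$.*

*Proof.* Suppose that $z$ is in the box on $[0,t^*]$. By continuity, it suffices to prove the stronger bounds $|\zeta_i|\le2^i-1$ there. The hypotheses are invariant under $z\mapsto-z$, so upper bounds suffice. All times below lie in $[0,t^*]$. Define the windows $W_i(t)=[t-\tau_i\rho(t),t]$.

*Step 1. Each $\zeta_i$ varies little on its own window:*

$$
|\zeta_i(t)-\zeta_i(s)|\le4^{-i}\qquad(s\in W_i(t),\ s\ge0).\tag{7}
$$

This is trivial for $i=n$. For $i<n$, (i) gives $|h_i|\le2^{i+2}a_{i+1}\rho^{w_{i+1}}$. By Lemma 2(b,c) and (6),

$$
\begin{aligned}
|\xi_i(t)-\xi_i(s)|&\le\frac{|z_i(t)-z_i(s)|}{a_i\rho(t)^{w_i}}+|\xi_i(s)|\Big(\frac{\rho(s)^{w_i}}{\rho(t)^{w_i}}-1\Big)\\
&\le\frac{21\cdot2^{i+2}a_{i+1}\tau_i^{\alpha_i}}{a_i}+\frac{2^i}{2p_i16^i}\le\frac1{p_i8^i}.
\end{aligned}
$$

In the box, $\xi\mapsto\lfloor\xi\rceil^{p_i}$ has Lipschitz constant at most $p_i2^i$. This proves (7).

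*Step 2. A positive partial sum forces a negative derivative.* The following statement is proved by downward induction on $i$.

$(C_i)$ For almost every $t$ such that $W_i(t)\subset[0,t^*]$ and $S_i\ge4^{-i}$ on $W_i(t)$, one has $h_i(t)\le-H_i\rho(t)^{w_{i+1}}$.

Statement $(C_n)$ is (ii). Assume $(C_{i+1})$, and let $t$ satisfy (i) and the premises of $(C_i)$. Put $\tau=\tau_i\rho(t)/2$ and $\eta=4^{-i}/2$. On $[0,t]$, define the barrier

$$
B(s)=a_{i+1}\Big[2^{i+1}\rho(s)^{w_{i+1}}-(2^{i+1}+\eta)\rho(t)^{w_{i+1}}\frac{(s-t+\tau)_+}{\tau}\Big].
$$

Then $z_{i+1}\le B$ on $[0,t-\tau]$. Also $B(s)\ge-\eta a_{i+1}\rho(s)^{w_{i+1}}$, with equality at $s=t$.

The derivative of order $\alpha$ of the ramp $(s-t+\tau)_+/\tau$ is at most $\tau^{-\alpha}/\Gamma(2-\alpha)$ on $[0,t]$. Together with Lemma 2(a) and $\rho(t)\le\rho(s)$, this gives

$$
\mathscr D^{\alpha_{i+1}}B(s)\ge-2^{i+1}a_{i+1}\big(1+3\tau_i^{-\alpha_{i+1}}\big)\rho(s)^{w_{i+2}}\ge-H_{i+1}\rho(s)^{w_{i+2}}.\tag{8}
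$$

Suppose that $z_{i+1}(s)>B(s)$. Then $s>t-\tau$ and $\xi_{i+1}(s)>-\eta$. Since $\eta<1\le p_{i+1}$, also $\zeta_{i+1}(s)>-\eta$. Lemma 2(b) and $\tau_{i+1}\le\tau_i/4$ give $W_{i+1}(s)\subset W_i(t)$. By (7), on $W_{i+1}(s)$,

$$
S_{i+1}\ge4^{-i}-\eta-4^{-i-1}=4^{-i-1}.
$$

Thus $(C_{i+1})$ and (8) give $h_{i+1}\le\mathscr D^{\alpha_{i+1}}B$ almost everywhere on $\{z_{i+1}>B\}$. Lemma 1 yields $z_{i+1}(t)\le B(t)$. By (i) and (6),

$$
h_i(t)\le(G_i-\eta a_{i+1})\rho(t)^{w_{i+1}}\le-H_i\rho(t)^{w_{i+1}},
$$

which is $(C_i)$.

*Step 3. The stronger bound.* Suppose that $\zeta_i(t)>2^i-1$. Since $|\zeta_i(0)|\le\frac12$, (7) shows that $0\notin W_i(t)$. On this window,

$$
S_i\ge2^i-1-4^{-i}-\sum_{j<i}2^j=1-4^{-i}\ge4^{-i}.
$$

Let $B_i=(2^i-1)^{1/p_i}a_i\rho^{w_i}$. By $(C_i)$ and Lemma 2(a),

$$
h_i\le-H_i\rho^{w_{i+1}}\le\mathscr D^{\alpha_i}B_i
$$

almost everywhere on $\{z_i>B_i\}$. Lemma 1 gives $z_i\le B_i$, that is, $\zeta_i\le2^i-1$. ∎

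The *standard gains of level $\lambda$* are obtained by taking $a_1=\lambda$, $G_i=H_i$ and equality in (6). All $a_i$ and $H_i$ are then proportional to $\lambda$, so

$$
K=2+H_n/\lambda
$$

depends only on the orders. Since $\lambda\le a_j\le a_i$ for $j\le i$, these gains satisfy, in the box,

$$
2m_i^\lambda(z)\le2^{i+1}a_i\rho^{w_{i+1}}\le G_i\rho^{w_{i+1}}\qquad(i<n).\tag{9}
$$

### 3.3. Tracking with known unmatched parameters

All controllers below have the form

$$
v=-\kappa(1+t)^{\gamma w_1}\sum_{i=1}^n\Big\lfloor\frac{z_i}{a_i}\Big\rceil^{p_i},\qquad\kappa>0.\tag{10}
$$

For $T\ge1$, this can be rewritten as

$$
v=-\kappa\big[(1+t)^\gamma\rho\big]^{w_1}S_n,\qquad R\le(1+t)^\gamma\rho\le RT^\gamma.\tag{11}
$$

In particular, $v$ is bounded while $z$ stays in the box, although the gain in (10) grows.

Any finite history can be covered by a large box. Namely, if $z$ is continuous and $T=\Lambda R$, then all sufficiently large $R$ satisfy

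$$
|\xi_i(t)|\le\frac{4^{-n}}{2n}\qquad(0\le t\le t_0,\ 1\le i\le n),\tag{12}
$$

because $\min_{[0,t_0]}\rho\to\infty$ as $R\to\infty$.

**Lemma 4.** *Use the standard gains of level $\lambda$. Let $z$ satisfy (4) on $[0,t_f)$ with any signals $g_i$ such that $|g_i|\le2m_i^\lambda(z)$. Suppose that (10) and $\delta(t)\ge K\lambda$ hold on $[t_0,t_f)$. If $R\ge1$, $\kappa R^{w_1}\ge4^nV$, $T=\Lambda R$ and (12) holds, then $z$ is in the box on $[0,t_f)$.*

*Proof.* Apply Lemma 3. The initial condition follows from (12), and (i) follows from (9). Condition (ii) is vacuous on $[0,t_0]$, where $|S_n|<4^{-n}$. At later times, $S_n\ge4^{-n}$ implies $v\le-V$ by (11). Then

$$
h_n=bU_{low}-u^*+d+g_n\le-\delta(t)+2\lambda\le-H_n.
$$

The other sign is symmetric. ∎

**Theorem 1.** *Consider (1)–(2) under Assumptions 1 and 2, with the first $n-1$ equations fully known. Let $\lambda>0$ satisfy $\lambda\ge\mu$ and $K\lambda<\delta_\infty$. Use the error variables $z=x-x^\theta$, the standard gains of level $\lambda$, and the control law (10) with any $\kappa>0$. Then, for every initial state and disturbance, the solution is global, $x$ and $v$ are bounded, and*

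$$
z_i(t)=O(t^{-\gamma w_i}),\qquad i=1,\dots,n.\tag{13}
$$

*Proof.* The input $u$ is bounded and (5) holds, so the solution is global. Choose $t_0$ such that $\delta(t)\ge K\lambda$ for $t\ge t_0$. Lemma 4 applies for large $R$. The box gives (13), and (11) bounds $v$. ∎

Near the reference, no growth bound is needed.

**Corollary 1.** *Let Assumptions 1 and 2 hold, let the first $n-1$ equations be fully known, and suppose that $\inf_{t\ge0}\delta(t)>0$. Use the controller of Theorem 1 with $0<K\lambda\le\inf\delta$. For all sufficiently small $R$ and all $\kappa\ge4^nVR^{-w_1}$, the conclusions of Theorem 1 hold whenever $|z_i(0)|\le a_iR^{w_i}/2$ for all $i$.*

*Proof.* Since $f_i$ is locally Lipschitz and $\pi_{ij}<1$, the bound $|g_i|\le m_i^\lambda(z)$ holds in the box for small $R$. Take $T=\max\{1,\Lambda R\}$. Conditions (i) and (ii) follow as in Lemma 4. By Lemma 3 the solution stays in the box, and it is therefore global. ∎

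### 3.4. Tracking with unknown parameters

For $i<n$, the signals

$$
\Phi_i=\mathscr I^{\alpha_i}\varphi_i(x),\qquad Y_i=x_i-x_i(0)-\mathscr I^{\alpha_i}\big(x_{i+1}+\psi_i(x)\big)
$$

are available and satisfy $Y_i=\Phi_i^{\rm T}\theta$. Put

$$
P(t)=\int_0^t\sum_{i<n}\Phi_i\Phi_i^{\rm T}\,ds,\qquad Q(t)=\int_0^t\sum_{i<n}\Phi_iY_i\,ds=P(t)\theta.
$$

The kernels of $P(t)$ decrease with $t$. Along any global solution they therefore equal a fixed subspace $N$ after a finite time. If $\theta-\vartheta\in N$, then $\Phi_i^{\rm T}(\theta-\vartheta)\equiv0$. Since $\mathscr I^{\alpha_i}$ is injective,

$$
f_i(x(t),\vartheta)=f_i(x(t),\theta)\qquad(t\ge0,\ i<n).\tag{14}
$$

Fix $\kappa>0$ and a sequence $(\lambda_k,\theta_k)_{k\ge1}$ that is dense in $(0,\infty)\times\mathbb R^q$. Write $P^+$ for the Moore–Penrose inverse.

**Theorem 2.** *Consider (1)–(2) under Assumptions 1 and 2. Put $t_1=0$. On the $k$-th stage $[t_k,t_{k+1})$, use*

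*the parameter estimate*
$$
\hat\theta_k=\theta_k+P(t_k)^+\big(Q(t_k)-P(t_k)\theta_k\big),
$$

*the error variables $z=x-x^{\hat\theta_k}$, defined also for past times,*

*the control law (10) with the standard gains of level $\lambda_k$,*

*and the switching rule*
$$
t_{k+1}=1+\inf\{t\ge t_k:\ z\text{ is not in the box at time }t\},\qquad\inf\emptyset=\infty.
$$

*The box of stage $k$ has $T=\Lambda R$ and $R=R_k$, the least integer $R\ge k$ that satisfies (12) with $t_0=t_k$.*

*Suppose that the growth bound (5) holds and that*

$$
\delta_\infty>K\mu.\tag{15}
$$

*Then, for every initial state and disturbance, only finitely many switches occur, $x$, $v$ and the estimate are bounded, and*

$$
y(t)-r(t)=O(t^{-\gamma w_1}).\tag{16}
$$

*The controller does not use $\theta$, $|b|$, $f_n$, $D$, $\mu$ or any parameter of the actuator.*

*Proof.* Every stage lasts at least one time unit, and (5) excludes finite escape. So the solution is global.

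*Step 1. A last stage gives the conclusion.* If a stage never ends, its error stays in its box. Since $z_1=y-r$ for every estimate, (16) follows. The box bounds $x$, and (11) bounds $v$. Assume from now on, for a contradiction, that every stage ends. Then $t_k\to\infty$.

*Step 2. The estimates.* The vector $\theta-\hat\theta_k$ is the orthogonal projection of $\theta-\theta_k$ onto $\ker P(t_k)$. Hence $|\hat\theta_k-\theta|\le|\theta_k-\theta|$, and $\vartheta=\hat\theta_k$ satisfies (14) for all large $k$.

*Step 3. Nearby estimates are good enough.* Choose $\mu<\lambda_-<\lambda_+$ with $K\lambda_+<\delta_\infty$. Let $\lambda\in(\lambda_-,\lambda_+)$, and let $\vartheta$ satisfy (14). The error $z=x-x^\vartheta$ obeys (4) with

$$
g_i=f_i(x,\theta)-f_i(x^\theta,\theta)+e_i,
$$

where $e_i=f_i(x^\theta,\theta)-f_i(x^\vartheta,\vartheta)$ for $i<n$ and $e_n=\mathscr D^{\alpha_n}(x_n^\theta-x_n^\vartheta)$. By Section 3.1, each $e_i$ tends to zero uniformly in time as $\vartheta\to\theta$.

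We claim that $|g_i|\le2m_i^\lambda(z)$ once $|\vartheta-\theta|$ is below a positive threshold independent of $\lambda$. For $i=n$, this follows from $|g_n|\le\lambda+|e_n|$.

For $i<n$, (14) also gives $g_i=f_i(x,\vartheta)-f_i(x^\vartheta,\vartheta)$. By local Lipschitz continuity there is $\epsilon>0$, common to all $|\vartheta-\theta|\le1$, such that $|g_i|\le m_i^{\lambda_-}(z)$ when $\max_{j\le i}|z_j|\le\epsilon$. When this maximum exceeds $\epsilon$, the value $m_i^\lambda(z)$ is bounded below by a positive constant, and subadditivity gives

$$
|g_i|\le m_i^\lambda(z)+m_i^{\lambda_+}(x^\vartheta-x^\theta)+|e_i|.
$$

The last two terms tend to zero uniformly as $\vartheta\to\theta$. This proves the claim.

*Step 4. The contradiction.* By density, there are arbitrarily large $k$ with $\lambda_k\in(\lambda_-,\lambda_+)$ and $|\theta_k-\theta|$ below the threshold of Step 3. Choose one so large that $\hat\theta_k$ satisfies (14), that $\kappa k^{w_1}\ge4^nV$, and that $\delta(t)\ge K\lambda_+$ for $t\ge t_k$. Lemma 4 keeps the error of this stage in its box on $[0,t_{k+1})$. This contradicts the definition of the finite time $t_{k+1}$. ∎

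For plants with no growth restriction, the same feedback gives a semi-global result.

**Corollary 2.** *Let Assumptions 1 and 2 hold, and let $M>0$. There are gains $a_i$ and a number $U^*$, independent of $|b|$, the disturbance and the actuator, with the following property. Suppose that*

$$
|x(0)|\le M,\quad|\theta|\le M,\quad\min\{bU_{up},-bU_{low}\}\ge D+U^*,\quad\kappa\ge2\cdot4^nV.
$$

*Use (10) with the errors $x-x^{\hat\theta}$, where $\hat\theta=P(k)^+Q(k)$ on $[k,k+1)$, $k=0,1,\dots$. Then $x$, $v$ and $\hat\theta$ are bounded, and (16) holds.*

*Proof.* The estimate is an orthogonal projection of $\theta$, so $|\hat\theta|\le M$. Take $R=1$. Let $X$ bound $|x^\vartheta(t)|$ for $|\vartheta|\le M$, and put $a_1=2(M+X)$.

Consider errors $z=x-x^\vartheta$ with $|\vartheta|\le M$. Changing $\vartheta$ leaves $\xi_1$ unchanged. When $\rho\ge\frac12$, it changes each other $\xi_i$ by at most $2^{w_1+1}X/a_i$. Hence there is $A$ such that, if $a_2,\dots,a_n\ge A$, it changes $S_n$ by at most $4^{-n}/2$ whenever $z$ is in the box and $\rho\ge\frac12$.

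Given $a_1,\dots,a_i$, choose $G_i$ so that

$$
|f_i(x^\vartheta+z,\vartheta')-f_i(x^\vartheta,\vartheta)|\le G_i\rho^{w_{i+1}}
$$

for $|\vartheta|,|\vartheta'|\le M$, $0<\rho\le1$ and $|z_j|\le2^ja_j\rho^{w_j}$, provided that $\vartheta'=\vartheta$ or $\rho\ge\frac12$. This is possible by local Lipschitz continuity in the first case and by boundedness in the second. Then choose $a_{i+1}\ge A$ according to (6).

Let $U^*$ be $H_n$ plus a bound for $|f_n(x^\vartheta+z,\vartheta')-\mathscr D^{\alpha_n}x_n^\vartheta|$ over these parameters and $|z_j|\le2^ja_j$. By (11) and these choices, conditions (i) and (ii) of Lemma 3 hold whenever $\rho\ge\frac12$. They also hold whenever $\hat\theta(t)=\vartheta$ and $\vartheta$ satisfies (14).

If the maximal time were finite, take $\vartheta=0$ and $T\ge\Lambda$ so large that $\rho\ge\frac12$ up to that time. Lemma 3 would bound the solution, which is impossible. So the solution is global. After some time $t_0$, the estimate is a constant $\vartheta$ satisfying (14). Take this $\vartheta$ and $T\ge\Lambda$ with $\rho(t_0)\ge\frac12$. Lemma 3 and (11) give the result. ∎

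### 3.5. Sharpness of the conditions

The next theorem concerns arbitrary measurable inputs within the actuator range. It therefore applies to every controller.

**Theorem 3.**

*(a) Let Assumption 2 hold. Suppose that, for each constant disturbance $d=\pm D$, some initial state and input give a bounded solution with $y-r\to0$. Then $\delta_\infty\ge0$.*

*For (b) and (c), fix $1\le j\le i\le n$ and $c>0$. Take $f_i=c(1+x_j^2)^{\beta/2}$ and all other $f_k=0$, with $b=1$, $r=0$, $D=0$ and $U_{up}=-U_{low}=U$. Let $x_j(0)=x^0$, with the other initial values zero.*

*(b) If $\beta>\pi_{ij}$, then for every $U$ and all sufficiently large $x^0$, every input leads to finite escape or to $y\to\infty$.*

*(c) If $i<n$ and $\beta=\pi_{ij}$, then $\mu=c^{1/(1-\beta)}$ and $\delta_\infty=U$. There is $K_0>0$, depending only on the orders, such that $\delta_\infty\le K_0\mu$ implies $y\to\infty$ for every $x^0>0$ and every input.*

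*(d) If all $f_k=0$, $r=0$, $n\ge2$ and $x_i(0)\neq0$ for all $i<n$, then no input achieves (13) with a larger $\gamma$.*

*Proof.* (a) Suppose that $\mathscr D^\alpha z=h$ is bounded and $z\to0$. Since $\int_0^th=\mathscr I^{1-\alpha}(z-z(0))(t)$, for each fixed $\epsilon>0$,

$$
\int_t^{t+\epsilon}h=\int_0^{t+\epsilon}k(t+\epsilon-s)z(s)\,ds+O(t^{-\alpha}),\qquad k(s)=\frac{s^{-\alpha}-\mathbf 1_{s>\epsilon}(s-\epsilon)^{-\alpha}}{\Gamma(1-\alpha)}.
$$

The kernel $k$ is integrable on $(0,\infty)$, so the left-hand side tends to zero.

Apply this to (4). If $z_1,\dots,z_i\to0$ with $i<n$, then $g_i\to0$, so $\int_t^{t+\epsilon}z_{i+1}\to0$ for every $\epsilon$. Uniform continuity gives $z_{i+1}\to0$. By induction $z\to0$, and the last equation gives

$$
\int_t^{t+\epsilon}(bu-u^*+d)\to0.
$$

Since $u^*$ is Lipschitz and $\epsilon$ is arbitrary, $d=-D$ gives $\limsup u^*\le bU_{up}-D$. Likewise, $d=D$ gives $\liminf u^*\ge bU_{low}+D$.

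(b) Integrating the chain gives $x_j=x^0+\mathscr I^{w_j}u+\mathscr I^{w_j-w_{i+1}}f_i$. Put $\nu=\beta w_j+w_j-w_{i+1}$, and let $L>0$. If $x_j(s)>Ls^{w_j}$ on $[0,t)$, then

$$
x_j(t)\ge x^0-\frac{Ut^{w_j}}{\Gamma(1+w_j)}+cL^\beta\frac{\Gamma(1+\beta w_j)}{\Gamma(1+\nu)}t^\nu.\tag{17}
$$

Here $\nu>w_j$. For $L=1$ and large $x^0$, the right-hand side exceeds $Lt^{w_j}$ for all $t$. There is thus no first time at which $x_j=Lt^{w_j}$. Since $y=\mathscr I^{w_1-w_j}x_j$, with $\mathscr I^0$ the identity, $y$ exceeds a positive multiple of $t^{w_1}$ as long as the solution exists.

(c) Here $x_j^\theta=0$ and $u^*=0$. The function $g_i=c[(1+z_j^2)^{\beta/2}-1]$ is bounded by $c|z_j|^\beta$ and asymptotic to it. This gives the values of $\mu$ and $\delta_\infty$, and solutions are global.

Since $0<\beta<1$, one can choose $\ell>0$ so small that

$$
K_0=\ell^\beta\Gamma(1+w_{i+1})-\ell\,\Gamma(1+w_j)>0.
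$$

Now $\nu=w_j$. For $L=\ell\mu$ and $U\le K_0\mu$, the right-hand side of (17) is at least $x^0+Lt^{w_j}$. The argument in (b) applies.

(d) Choose $i<n$ with $\gamma w_{i+1}=\alpha_i$. A larger rate would give $x_{i+1}=o(t^{-\alpha_i})$. Since $\mathscr I^{\alpha}t^{-\alpha}$ is constant and a bounded initial segment contributes $O(t^{\alpha-1})$, it follows that $\mathscr I^{\alpha_i}x_{i+1}\to0$. Then $x_i\to x_i(0)\ne0$, contrary to (13). ∎

**Remark 2.** The results compare with [1] as follows.

- Theorem 3(b) rules out any global theorem for the unrestricted plant class. Theorem 2 holds with the largest possible exponents in (5), and Corollary 2 covers arbitrary smooth nonlinearities semi-globally.
- For a disturbed chain of fractional integrators, $\mu=0$. Then $\delta_\infty>0$ is sufficient and $\delta_\infty\ge0$ is necessary. A bounded matched nonlinearity can be included in $d$.
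- The controller in [1] needs the saturation mismatch and fractional derivatives of virtual controls. Law (10) needs neither and is continuously differentiable in the state. It also gives a convergence rate for the true tracking error.

**Remark 3.** The results have the following limits. The explicit constant $K$ is very large, and the best constant is not determined. The dense search gives no bound on the number of switches, and the constants in (13) and (16) depend on the trajectory. Measurement noise is not treated, and Assumption 2 asks for more smoothness than [1]. Theorem 3(d) concerns the whole estimate (13), not the output rate alone.

## 4. Example Study

Both examples are treated analytically.

**Example 1.** The plant simulated in [1] is

$$
\begin{cases}
\mathscr D^{0.5}x_1=2x_2-0.5x_1^2+0.1x_1,\\
\mathscr D^{0.6}x_2=-x_3+\dfrac{x_2-x_2^3}{1+x_1^4}-0.1\sin x_1,\\
\mathscr D^{0.7}x_3=3u-e^{-x_1^2}\sin5x_3+0.1\cos x_1+d,
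\end{cases}
$$

with $-1.5\le u\le1.8$ and $|d|\le2$. Take $x(0)=(-10,0,0)$ and any input, and consider times $t\le1$ at which the solution exists.

The last equation gives $|x_3|\le8.5/\Gamma(1.7)<9.4$. Hence $\mathscr D^{0.6}x_2\le10$ whenever $x_2>0$, and Lemma 1 gives $x_2\le10t^{0.6}/\Gamma(1.6)<11.2$. For $X=-x_1$, it follows that $\mathscr D^{0.5}X\ge X^2/4$ while $X\ge9.5$. Thus $X$ never falls below $10$, and

$$
X(t)\ge10+\frac1{4\sqrt\pi}\int_0^tX^2\,ds.
$$

The solution ceases to exist by time $0.4\sqrt\pi<0.71$, whatever the controller. This contradicts the global claims in Theorems 1 and 2 of [1].

**Example 2.** With the same orders, consider

$$
\begin{cases}
\mathscr D^{0.5}x_1=x_2+\theta^{(1)}(1+x_1^2)^{13/36},\\
\mathscr D^{0.6}x_2=x_3+\theta^{(2)}(1+x_2^2)^{7/26}\cos x_1,\\
\mathscr D^{0.7}x_3=bu(v)+\theta^{(3)}\sin(x_1x_3)+d.
\end{cases}
$$

Here $(w_1,w_2,w_3)=(1.8,1.3,0.7)$, $\pi_{11}=13/18$, $\pi_{22}=7/13$ and $\gamma=5/13$. Both unmatched terms have exactly the critical growth. For $b>0$, law (10) becomes

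$$
v=-\kappa(1+t)^{9/13}\Big(\frac{z_1}{a_1}+\Big\lfloor\frac{z_2}{a_2}\Big\rceil^{18/13}+\Big\lfloor\frac{z_3}{a_3}\Big\rceil^{18/7}\Big).
$$

For each $\theta$, $b$, $D$ and $r\in\mathcal B^4$, condition (15) holds for a finite actuator range that does not depend on the initial state. Theorem 2 then gives $y-r=O(t^{-9/13})$ from every initial state.

If the exponent $13/36$ is increased by any amount, Theorem 3(b) shows that no finite actuator range permits global regulation for $\theta=(1,0,0)$ and $d=0$.

## 5. Conclusions

For smooth incommensurate strict-feedback FOS with measured pseudo state, global tracking under unknown saturation and dead zone holds under the growth bound (5) and the margin condition $\delta_\infty>K\mu$. One adaptive controller achieves it with a bounded command, finitely many switches and a polynomial rate. The growth exponents cannot be raised, and for $n\ge2$ the margin is optimal up to a factor that depends only on the orders. The best value of that factor and robustness to measurement noise remain open.
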